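# THE PRICE OF A PHASE TRANSITION: A DIFFUSIVE LOWER BOUND FOR METROPOLIS ALGORITHMS ON GIBBS FIELDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how much a phase transition must slow the Random Walk Metropolis algorithm when the boundary condition is free to select a single phase. Consider any smooth, bounded, finite range interaction on $\mathbb Z^d$, $d\ge2$, which admits more than one Gibbs distribution, and any boundary condition on a cube of $n$ sites. With Gaussian proposals of variance $\ell^2/n$, the algorithm needs at least $cn^{1+2/d}/\log^2 n$ steps to converge from some initial law whose density with respect to the target is at most $\exp(Cn^{1-1/d})$. In the plane its spectral gap is $O(n^{-3/2})$. Both bounds hold for every proposal variance, up to a further factor $\log^3n$, and both hold for the random scan Gibbs sampler. No monotonicity, symmetry, translation invariance or description of the phases is assumed. The proof builds a slowly moving observable by averaging log likelihood ratios over a randomly growing set of sites.

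*Key words and phrases.* Markov chain Monte Carlo, Gibbs distributions, boundary conditions, Lifshitz law.

## 1. Introduction and discussion of results

How many iterations does a phase transition cost a Markov chain Monte Carlo algorithm? Breyer and Roberts (2000) studied the Random Walk Metropolis algorithm for a finite range Gibbs field on $n$ sites, conditioned on a fixed configuration $z$ outside those sites. Under a mixing hypothesis they obtained a diffusion limit on the time scale $n$. When several phases coexist, they argued, the target is multimodal and convergence takes much longer.

Their own choice of target puts this argument in doubt. The boundary condition $z$ is drawn from a Gibbs distribution, and for almost every such $z$ the targets converge to a *single* extreme phase (Georgii, 1988, Chapter 7). There need not be two modes of comparable weight. Nor need convergence within one phase be exponentially slow: Ganguly and Gheissari (2026) prove polynomial mixing for the low temperature planar Ising model with plus boundary condition. We therefore ask what slowdown is forced by the mere existence of a second phase, however favourably the boundary condition and the proposal variance are chosen.

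The general arguments that we know rest on the finite speed at which local dynamics carries information. In a cube of side $L$ they give a lower bound of order $L$ sweeps. This is the mechanism of Dyer *et al.* (2004), of the uniqueness criteria of Zitt (2008), and of the recent bound for quantum Gibbs samplers in arXiv:2612.39095. It does not apply as it stands to Random Walk Metropolis, where each acceptance decision depends on all the sites.

Motion by mean curvature suggests order $L^2$ sweeps instead, a prediction known as the Lifshitz law. The closest earlier work is that of Bodineau and Martinelli (2002) on the Ising model with plus boundary condition. Up to powers of $\log L$, they show that the logarithmic Sobolev constant is at least $L^2$, and that in the plane the inverse spectral gap is at least $L$. Their test function, suggested by H.-T. Yau, measures the volume of a droplet, and its analysis uses coarse graining and the Wulff construction. For the Ising model at zero temperature, see Caputo *et al.* (2011).

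We prove a lower bound of order $L^2/\log^2L$ sweeps for **every** bounded finite range interaction with a phase transition and for **every** boundary condition. Here a sweep is $n$ iterations, either of the Gibbs sampler or, for smooth models, of Random Walk Metropolis with the usual scaling. The result covers continuous symmetry breaking and disordered models, and the phases need not be separated by sharp interfaces.

At this level of generality there is no droplet to measure. Its place is taken by the log likelihood ratio of two phases on a set $D$. By the Markov property this depends only on the spins near the boundary of $D$, so averaging over many nested sets produces a function with a small gradient. Letting the sets grow at random allows that gradient to be controlled with no mixing assumption.

Several ingredients are classical. Following relative entropy across nested boxes goes back to Holley and Stroock (1977), and spreading a boundary cost over many layers is familiar from proofs of the Mermin–Wagner theorem. We also use the growth model of Richardson (1973), the Hellinger process (Jacod and Shiryaev, 1987), and the forward and backward martingales of Lyons and Zheng (1988), in the discrete form of Naor *et al.* (2006).

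## 2. Overview of results

Let $d\ge2$. For $a\ge0$ put $B_a=[-a,a]^d\cap\mathbb Z^d$, and for an integer $L\ge2$ let $n=|B_L|$. We consider the perturbed product measure written formally as

$$\exp\Big(-\sum_{k\in\mathbb Z^d}U_k(x)\Big)\prod_{k\in\mathbb Z^d}\rho(dx_k).\tag{1}$$

Precise hypotheses are given in Section 3. The target $\pi=\pi_{B_L}(z,\cdot)$ is the conditional law of the spins in $B_L$ given an arbitrary boundary condition $z$.

Let $P$ be one of the following $\pi$-reversible kernels.

- **Random Walk Metropolis.** The proposal is $x+\sigma Z$, with $Z$ standard normal in $\mathbb R^{B_L}$. We write $\sigma^2=\ell^2/n$ and $\kappa=1\vee\ell^2$, and allow $\ell$ to depend on $n$.
- **The Gibbs sampler.** A uniformly chosen site is resampled from its conditional law. We put $\kappa=1$.

Let $\mathcal F_D=\sigma(x_k:k\in D)$ and $\|\mu-\nu\|_D=\sup_{A\in\mathcal F_D}|\mu(A)-\nu(A)|$. We omit $D$ when $D=B_L$. On an unbounded state space any random walk is slow if started far enough away, so we measure convergence from warm starts:

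$$\tau(u)=\min\{t:\ \|\nu P^t-\pi\|\le1/4\text{ for every probability }\nu\le e^u\pi\}.$$

We also put

$$T(u)=\kappa^3\big(1+\tau(u)/n\big),\qquad \gamma=1-\|P\|_{L^2_0(\pi)}.$$

Both kernels are positive operators, so $\gamma$ is the usual spectral gap. Indeed, the Gibbs sampler is an average of projections. For Metropolis with target density $p$, both $p(x)\wedge p(y)$ and the Gaussian kernel are positive definite.

Our main inequality, Theorem 7, says that convergence for one boundary condition limits the reach of all the others. The effect of changing $z$ is small in total variation beyond a depth of order

$$\log^2L+\sum_{j\ge0:\ 2^j\le CL^{d-1}}T(2^j)^{1/2}.\tag{2}$$

The square root in (2) is what improves on finite speed of propagation.

When there is a phase transition, this depth must be comparable to $L$. For bounded $\kappa$ and large $L$ we deduce in Theorem 8 that, uniformly in $z$,

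$$\tau(CL^{d-1})\ge c\,\frac{nL^2}{\log^2L},\qquad\text{and}\qquad\gamma\le Cn^{-3/2}\ \text{ if }d=2.$$

For arbitrary proposal variances these bounds lose at most a factor $\log^3L$. If two phases are separated by large deviations of surface order and $\kappa$ is bounded, Theorem 9 removes the logarithm and identifies a slow initial law as one of the two phases.

## 3. Hypotheses and Gibbs distributions

The first hypothesis is in force throughout. The second is assumed whenever $P$ is the Metropolis kernel.

**Hypothesis (A1).** The spins take values in a Polish space carrying a probability $\rho$. There are a finite set $V\subset\mathbb Z^d$ and a constant $K$ such that each $U_k$ is a measurable function of $x_{k+V}$ with $|U_k|\le K$.

**Hypothesis (A2).** The spins are real, and $\rho(dx)=e^{-\varphi(x)}dx$ with $\varphi\in C^2$ and $\varphi''\le K$. Each $U_k$ is $C^2$, with first and second partial derivatives bounded by $K$.

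Constants $c,C$ depend only on $d,V,K,\rho$ unless stated otherwise, and may change from line to line. Numbered constants are fixed.

For finite $D$, let $H_D$ be the sum of those $U_k$ for which $k+V$ meets $D$, and set

$$\pi_D(z,dx)=Z_D(z)^{-1}e^{-H_D(x)}\rho^{D}(dx_D)\,\delta_{z_{D^c}}(dx_{D^c}).$$

We call $\mu$ *Gibbs in* $D$ if $\mu=\int\mu(dz)\pi_D(z,\cdot)$. It is then Gibbs in every subset of $D$. In particular, the target $\pi$ is Gibbs in every subset of $B_L$. A *Gibbs distribution* is Gibbs in all finite sets, and a *phase transition* means that there are at least two Gibbs distributions.

**Example 1.** Let $\rho$ be standard normal and $U_k=-\beta\sum_{i\le d}\tanh x_k\tanh x_{k+e_i}$. Both hypotheses hold, and there is a phase transition for large $\beta$ (van Beijeren and Sylvester, 1978).

**Example 2.** With the same $\rho$, let the angle $\vartheta(x)$ be the multiple of the normal distribution function that makes it uniform on the circle. Then $U_k=-\beta\sum_i\cos(\vartheta(x_k)-\vartheta(x_{k+e_i}))$ is the plane rotator. Both hypotheses hold, and for $d\ge3$ and large $\beta$ there is a continuum of phases (Fröhlich *et al.*, 1976).

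Fix an integer $r\ge1$ with $V-V\subset B_r$, and put $N_k=k+B_r$. We say that a measurable function $g\ge0$ *controls $F$ at $k$* if

$$|F(y)-F(x)|\le g(x)\quad\text{whenever $y$ and $x$ differ only at }k.$$

Under (A2) we require in addition that $|\partial_kF|+|\partial_k^2F|\le g$.

Let $\mu$ and $\lambda$ be Gibbs in a finite set $\Lambda$, and let $D\subset\Lambda$. The marginal of $\mu$ on $D$ has $\rho^D$-density

$$p^\mu_D(x_D)=\int Z_D(z)^{-1}e^{-H_D(x_D,z_{D^c})}\mu(dz).\tag{3}$$

Normalising the integrand defines $\mu(\cdot\,|\,x_D)$ for every $x_D$. Put

$$f_D=p_D^\mu/p_D^\lambda .$$

The function $\log f_D$ is bounded, and under (A2) it is $C^2$ with bounded derivatives. If $N_k\subset\Lambda$, define the $\mathcal F_D$-measurable function $h_k(D)\in[0,1]$ by letting $1-h_k(D)^2$ be the Hellinger affinity of the laws of $x_{N_k}$ under $\mu(\cdot\,|\,x_D)$ and $\lambda(\cdot\,|\,x_D)$. Note that $h_k(D)=0$ when $N_k\subset D$.

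**Lemma 1.** *(i) If $\Lambda=B_L$, then $|\log f_\Lambda|\le C_1L^{d-1}$, where $C_1\ge1$.*

*(ii) At each $k\in D$, the function $\log f_D$ is controlled by a constant $C$. If $N_k\subset\Lambda$, it is controlled by $Ch_k(D)$.*

*(iii) If $N_k\subset\Lambda$, then $\lambda\big(f_{D\cup N_k}^{1/2}\,\big|\,\mathcal F_D\big)=\big(1-h_k(D)^2\big)f_D^{1/2}$.*

*Proof.* Changing the boundary condition changes $H_{B_L}$ by at most $CL^{d-1}$. With (3), this gives (i).

For (ii), let $I_k$ be the sum of the $U_j$ with $k\in j+V$. This is a bounded function of $x_{N_k}$. If $x^{k,a}$ denotes $x$ with its $k$th spin replaced by $a$, then (3) gives

$$p_D^\mu(x^{k,a})/p_D^\mu(x)=\mu\big(e^{I_k(x)-I_k(x^{k,a})}\,\big|\,x_D\big).$$

Under (A2) it also gives

$$\partial_k\log p_D^\mu=-\mu(\partial_kI_k\,|\,x_D),$$

$$\partial_k^2\log p_D^\mu=\mu\big((\partial_kI_k)^2-\partial_k^2I_k\,\big|\,x_D\big)-\mu(\partial_kI_k\,|\,x_D)^2 .$$

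All the integrands are uniformly bounded functions of $x_{N_k}$, and the first is bounded away from zero. Subtract the same formulas for $\lambda$. It follows that $\log f_D$ is controlled by $C$ times the total variation distance between the two conditional laws of $x_{N_k}$. That distance is at most $1$, and at most $\sqrt2\,h_k(D)$ when $N_k\subset\Lambda$.

Finally, $f_{D\cup N_k}/f_D$ is the likelihood ratio of these conditional laws, which gives (iii). □

## 4. A slowly varying observable

Lemma 1 bounds the gradient of $\log f_D$ at $k$ by the information gained on revealing $N_k$ *next*. Different boundary sites may carry the same information, so these gains cannot simply be added. We therefore give every boundary site the same chance of being next.

Let $\Delta=B_b\subset\Lambda=B_a$. Call $k\in\Lambda$ *interior* if $N_k\subset\Lambda$. Call it *active* for $D$ if it is interior, belongs to $D$, and $N_k\not\subset D$. Let $(D_t)_{t\ge0}$ be the Markov chain of subsets of $\Lambda$ with $D_0=\Delta$ in which each active site $k$ fires at rate one, replacing $D$ by $D\cup N_k$. This chain does not depend on the spins. We write $\mathbf P$ and $\mathbf E$ for its law and expectation.

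**Lemma 2.** *The expected total time for which a given site is active is at most one. Moreover, there is a constant $C_2\geq1$ such that if*

$$R\ge1\vee\log|\Lambda|,\qquad a-b\ge C_2R,\tag{4}$$

*then $\sum_{k\text{ not interior}}\mathbf P(k\in D_R)\le1/R$.*

*Proof.* The expected active time of a site equals the expected number of its firings, and a site fires at most once.

The probabilities $q_k(t)=\mathbf P(k\in D_t)$ satisfy $q_k'\le\sum_{j\in N_k}q_j$. Let $v=(2r+1)^de^r$, and measure distances in the supremum norm. Then $\exp(vt-\operatorname{dist}(k,\Delta))$ is a supersolution which dominates $q_k$ at time zero, and hence at all times. A site of $\Lambda$ which is not interior lies at distance at least $a-b-r$ from $\Delta$. With $C_2=v+r+2$, the sum is therefore at most $|\Lambda|e^{vR+r-C_2R}\le e^{-R}$. □

**Proposition 3.** *Let $\mu$ and $\lambda$ be Gibbs in $\Lambda$, and assume (4). There are bounded $\mathcal F_\Lambda$-measurable functions $F$ and $g_k$, $k\in\Lambda$, such that $g_k$ controls $F$ at $k$ and*

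*(i) $\lambda(e^F;\,F>-1)\le1$;*

*(ii) $\mu(A\cap\{F\le s\})\le e^s\lambda(A)$ for all $A\in\mathcal F_\Delta$ and $s\in\mathbb R$;*

*(iii) $g_k\le C/R$, and $G=c_1R^2\sum_kg_k^2$ satisfies $\lambda(e^G)\le C$.*

*Under (A2), $F$ is $C^2$ with bounded derivatives.*

*Proof.* Let $w(t)=2(R-t)/R^2$, a probability density on $[0,R]$, and define

$$M=\mathbf E\int_0^Rw(t)\log f_{D_t}\,dt.$$

This is a finite convex combination of functions $\log f_D$ with $\Delta\subset D\subset\Lambda$. For each of them, $\lambda(f_D)=1$ and $\mu(1_A/f_D)=\lambda(A)$ when $A\in\mathcal F_\Delta$. By Jensen's inequality,

$$\lambda(e^M)\le1,\qquad\mu(1_Ae^{-M})\le\lambda(A).\tag{5}$$

*The accumulated information.* Set

$$Y_t=\int_0^t\sum_{k\text{ active for }D_s}h_k(D_s)^2\,ds,\qquad\bar Y=\mathbf E\int_0^Rw(t)Y_t\,dt.$$

The derivative in $t$ of $\mathbf E\,\lambda(f_{D_t}^{1/2}e^{Y_t})$ equals

$$\mathbf E\,\lambda\Big(e^{Y_t}\sum_{k\text{ active for }D_t}\Big[f_{D_t\cup N_k}^{1/2}-\big(1-h_k(D_t)^2\big)f_{D_t}^{1/2}\Big]\Big).$$

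For a fixed path of the growth process, $Y_t$ is $\mathcal F_{D_t}$-measurable. The derivative therefore vanishes by Lemma 1(iii), and $\mathbf E\,\lambda(f_{D_t}^{1/2}e^{Y_t})=\lambda(f_\Delta^{1/2})\le1$. Jensen's inequality now gives

$$\lambda\big(e^{\bar Y+M/2}\big)\le1.\tag{6}$$

*The gradient.* For interior $k$ put

$$\eta_k=\mathbf E\int_0^Rw(t)\,h_k(D_t)\,1\{k\text{ active for }D_t\}\,dt.$$

For the other sites of $\Lambda$ put $\eta_k=\mathbf P(k\in D_R)$. By Lemma 1(ii), $C\eta_k$ controls $M$ at $k$. By Lemma 2, $\eta_k\le2/R$. For interior $k$, the Cauchy–Schwarz inequality and the bound on the active time give

$$\eta_k^2\le\mathbf E\int_0^Rw(t)^2h_k(D_t)^2\,1\{k\text{ active for }D_t\}\,dt.$$

The weight was chosen so that $w(t)^2=4R^{-2}\int_t^Rw(s)\,ds$. We sum over $k$, use Fubini's theorem for the interior sites, and use Lemma 2 for the others. This yields

$$R^2\sum_k\eta_k^2\le4\bar Y+1.\tag{7}$$

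*Truncation.* Fix a $C^2$ function $\chi$ with $0\le\chi'\le1$ which is constant on $(-\infty,-3]$ and equals the identity on $[-1,\infty)$. Put $F=\chi(M)$. Then $F\ge M$, with equality on $\{F>-1\}$, so (5) gives (i) and (ii).

Changing one spin changes $M$ by a bounded amount. Hence, for suitable constants $C,C'$, the function $g_k=C\eta_k1\{M\ge-C'\}$ controls $F$ at $k$. For the second derivative we use here that $\eta_k^2\le2\eta_k$. By (6),

$$\lambda(e^{\bar Y};\,M\ge-C')\le e^{C'/2}.$$

Together with (7), this gives (iii) for a small enough $c_1>0$. □

## 5. Motion of the observable under the algorithms

We next show that $F$ needs of order $nR^2$ iterations to move by one unit. Write $(X_t)$ for the chain with kernel $P$.

**Proposition 4.** *There is a constant $C_3$ with the following property. Let $F$ and $G$ be as in Proposition 3, with $\Lambda\subset B_L$ and $R\le L$. If $t$ is even, $\theta\ge1$ and*

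$$R^2\ge C_3\,\theta^2\kappa^3(1+t/n),\tag{8}$$

*then*

$$\mathbb E_\pi\exp\big(\theta|F(X_t)-F(X_0)|\big)\le C\,\pi(e^G).$$

*Proof.* We first reduce the claim to an estimate for one step. Put

$$\psi(x)=2\int P(x,dy)\big[\cosh\big(4\theta(F(y)-F(x))\big)-1\big].$$

The inequalities $\log s\le s-1$ and $e^s-1-s\le2(\cosh s-1)$ give

$$\int P(x,dy)\,e^{\pm4\theta(F(y)-PF(x))}\le e^{\psi(x)}.\tag{9}$$

With all sums taken over odd $i$ between $1$ and $t-1$, let

$$\Xi=\sum_i\big[F(X_{i+1})-PF(X_i)\big],\quad\Xi'=\sum_i\big[F(X_{i-1})-PF(X_i)\big],\quad\Psi=\sum_i\psi(X_i).$$

Then $F(X_t)-F(X_0)=\Xi-\Xi'$, and by reversibility $\Xi'$ has the law of $\Xi$. Successive conditioning in (9) gives $\mathbb E_\pi e^{\pm4\theta\Xi-\Psi}\le1$. Jensen's inequality and stationarity give $\mathbb E_\pi e^\Psi\le\pi(e^{t\psi/2})$. Two applications of Cauchy–Schwarz now show that

$$\mathbb E_\pi e^{\theta|F(X_t)-F(X_0)|}\le2\max_\pm\mathbb E_\pi e^{\pm2\theta\Xi}\le2\,\pi(e^{t\psi/2})^{1/2}.\tag{10}$$

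It remains to prove that $\pi(e^{t\psi/2})\le C\pi(e^G)$. Write $g^2=\sum_kg_k^2$.

*The Gibbs sampler.* For large $C_3$, (8) gives $4\theta g_k\le1$. Hence $\psi\le32\theta^2g^2/n$, and (8) then gives $t\psi/2\le G$.

*Random Walk Metropolis.* Put $\delta=F(x+\sigma Z)-F(x)$. Rejections contribute nothing to $\psi$, so $\psi(x)\le2(\mathbb E\cosh4\theta\delta-1)$. Let $Q_s$ denote convolution with $N(0,sI)$.

The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) implies that

$$\mathbb Ee^{f(Z)-\mathbb Ef(Z)}\le\mathbb Ee^{2|\nabla f(Z)|^2}$$

for every $C^1$ Lipschitz function $f$. Applying it to $f=\pm4\theta\delta$ gives

$$\mathbb E\cosh4\theta\delta\le\cosh(4\theta\,\mathbb E\delta)\;Q_{\sigma^2}\big(e^{32\theta^2\sigma^2g^2}\big)(x).\tag{11}$$

The heat equation gives $\mathbb E\delta=\frac12\int_0^{\sigma^2}Q_s\big(\sum_k\partial_k^2F\big)(x)\,ds$. Since $(\sum_k\partial_k^2F)^2\le ng^2$,

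$$(\mathbb E\delta)^2\le\frac{\ell^4}{4n}\cdot\frac1{\sigma^2}\int_0^{\sigma^2}Q_s(g^2)(x)\,ds.$$

We have $g^2\le Cn/R^2$. For large $C_3$, therefore, both $4\theta|\mathbb E\delta|$ and $32\theta^2\sigma^2g^2$ are at most one. Expanding the right side of (11), we obtain

$$\psi\le\frac{C\theta^2\kappa^2}{n}\,\bar Q(g^2),\qquad\bar Q=\frac12Q_{\sigma^2}+\frac1{2\sigma^2}\int_0^{\sigma^2}Q_s\,ds.$$

Thus (8) implies $\kappa t\psi\le\bar QG$, where $\bar Q$ is a Markov kernel.

We must compare $\pi\bar Q$ with $\pi$. Let $p$ be the Lebesgue density of $\pi$. By (A2), the Hessian of $-\log p$ is at most $K'I$ for a constant $K'$. Hence

$$p(x+h)^2/p(x)\le e^{K'|h|^2}p(x+2h).$$

Condition (8) and $R\le L$ force $K'\sigma^2\le1/4$ when $C_3$ is large. For $s\le\sigma^2$ it follows that

$$\int\frac{(Q_sp)^2}{p}\,dx\le\mathbb Ee^{K's|Z|^2}=(1-2K's)^{-n/2}\le e^{C\kappa}.$$

So the density of $\pi\bar Q$ with respect to $\pi$ has $L^2(\pi)$ norm at most $e^{C\kappa}$. By Jensen's inequality and Cauchy–Schwarz,

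$$\pi(e^{t\psi/2})^\kappa\le\pi(e^{\bar QG/2})\le\pi\bar Q(e^{G/2})\le e^{C\kappa}\pi(e^G)^{1/2}.$$

Since $\pi(e^G)\ge1$, taking $\kappa$th roots completes the proof. □

An observable that barely moves before the chain has converged must be concentrated.

**Corollary 5.** *Let $F$ be given by Proposition 3 with $\lambda=\pi$, $\Lambda\subset B_L$ and $R\le L$, and let $m$ be a median of $F$ under $\pi$. If $u,\theta\ge1$ and $R^2\ge2C_3\theta^2T(u)$, then*

$$\pi\big(|F-m|>u/\theta\big)\le C_4e^{-u}.$$

*Proof.* Let $t\in\{\tau(u),\tau(u)+1\}$ be even, so that (8) holds. Put $A=\{F>m+u/\theta\}$, and suppose that $\pi(A)\ge e^{-u}$. The initial law $\pi(\cdot\,|\,A)$ is then at most $e^u\pi$. Started from it, the chain has $F(X_t)\le m$ with probability at least $1/4$. By Propositions 4 and 3(iii),

$$\tfrac14\pi(A)\le\mathbb P_\pi\big(|F(X_t)-F(X_0)|>u/\theta\big)\le Ce^{-u}.$$

The same argument applies to the lower tail. □

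The factor $\kappa^3$ makes these estimates weak for very large proposals. Such proposals are seldom accepted.

**Lemma 6.** *The stationary acceptance probability of Random Walk Metropolis satisfies $\alpha\le\exp(-c\,(\ell^2\wedge n))$.*

*Proof.* We have $\alpha\le\mathbb E\int\sqrt{p(x)p(x+\sigma Z)}\,dx$. Choose $\Gamma\subset B_L$ with $|\Gamma|\ge cn$ whose sites are at mutual distance greater than $r$. Given the other spins, those in $\Gamma$ are independent, with Lebesgue densities bounded by $Ce^{-\varphi}$.

Fix the coordinates of $x$ and $Z$ outside $\Gamma$, and integrate over those in $\Gamma$. Each site of $\Gamma$ contributes a factor

$$\langle\sqrt q,\,Q_{\sigma^2}\sqrt{q'}\rangle\le\|Q_{\sigma^2}\sqrt{q'}\|_{L^2(\mathbb R)},$$

where $q$ and $q'$ are two such conditional densities. What remains is a Hellinger affinity of marginals, which is at most one.

Choose $a$, independently of $q'$, so that $\|\sqrt{q'}1_{|x|>a}\|_2\le1/4$. The function $\sqrt{q'}1_{|x|\le a}$ has $L^1$ norm at most $\sqrt{2a}$. For a small constant $\omega>0$, its unitary Fourier transform therefore has $L^2$ norm at most $1/4$ on $[-\omega,\omega]$. By Plancherel's theorem,

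$$\|Q_{\sigma^2}\sqrt{q'}\|_2^2\le\tfrac14+\tfrac34e^{-\sigma^2\omega^2}\le e^{-c(\sigma^2\wedge1)}.$$

Multiplying over $\Gamma$ proves the lemma. □

## 6. Convergence times and phase transitions

Let $J$ be the least integer with $2^{J-1}\ge C_1L^{d-1}$. Then $2^J\le4C_1L^{d-1}$ and $J\le C\log L$.

**Theorem 7.** *Assume (A1), and (A2) in the Metropolis case. For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, independent of $L$, $z$ and $\sigma$, with the following property. If*

$$W:=C_\varepsilon\Big(\log^2L+\sum_{j=0}^JT(2^j)^{1/2}\Big)\le L,$$

*then every $\mu$ which is Gibbs in $B_L$ satisfies $\|\mu-\pi\|_{B_{L-W}}\le\varepsilon$.*

*Proof.* Put $u_j=2^j$ and $\zeta=\varepsilon/10$. Choose $j_0\ge2$ with

$$C_4\sum_{j\ge j_0}e^{-u_j}\le\zeta.$$

Taking $C_\varepsilon$ large makes the statement vacuous for small $L$, so we may assume $J>j_0$.

Say that $(\Lambda,u,\delta)$ *holds* if $\mu(A)\le e^u\pi(A)+\delta$ for all $A\in\mathcal F_\Lambda$. By Lemma 1(i), $(B_L,u_{J-1},0)$ holds. We shall halve the exponent repeatedly, giving up a layer of the box each time.

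Suppose that $(B_a,u,\delta)$ holds. Take $F$ from Proposition 3 with $\lambda=\pi$, $\Lambda=B_a$ and $\Delta=B_{a-C_2R}$. For $A\in\mathcal F_\Delta$, property (ii) gives $\mu(A)\le e^s\pi(A)+\mu(F>s)$. Since $F$ is $\mathcal F_{B_a}$-measurable,

$$\big(B_{a-C_2R},\ s,\ \delta+e^u\pi(F>s)\big)\quad\text{holds.}\tag{12}$$

*Halving.* Let $u=u_j$ with $j_0<j\le J-1$. Choose

$$\theta=8,\qquad R=\log n+\theta\big(2C_3T(u_{j+1})\big)^{1/2}.\tag{13}$$

Proposition 3(i) shows that the median satisfies $m\le\log2\le u_j/4$. Corollary 5, applied at $u_{j+1}=2u_j$, therefore gives

$$\pi(F>u_j/2)\le C_4e^{-2u_j}.$$

By (12), the exponent drops from $u_j$ to $u_{j-1}$, while $\delta$ increases by at most $C_4e^{-u_j}$. We do this for $j=J-1,\dots,j_0+1$.

*The last step.* Now $u=u_{j_0}$. Define $R$ as in (13) with $j=j_0$, but with $\theta=2u_{j_0}/\zeta$. Corollary 5 gives

$$\pi(|F-m|>\zeta)\le C_4e^{-2u_{j_0}}\le\zeta.$$

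If $m>\zeta$, Proposition 3(i) implies $(1-\zeta)e^{m-\zeta}\le1$. Hence $m\le3\zeta$ in every case, and $\pi(F>4\zeta)\le C_4e^{-2u_{j_0}}$. By (12) and the choice of $j_0$, $(B,4\zeta,\zeta)$ holds on the box $B$ that remains. Therefore

$$\|\mu-\pi\|_B\le e^{4\zeta}-1+\zeta\le\varepsilon.$$

There were at most $J$ steps, and their widths $C_2R$ add up to at most $W$ when $C_\varepsilon$ is large. Since $W\le L$, every step fits inside the box and has $R\le L$, and $B\supset B_{L-W}$. □

We can now answer the question raised in the introduction.

**Theorem 8.** *Assume (A1), and (A2) in the Metropolis case. Suppose that there are two distinct Gibbs distributions. The following statements hold for all large $L$, uniformly over boundary conditions, with constants depending on the interaction.*

*(i) For the Gibbs sampler, and for Random Walk Metropolis with $\ell\le\ell_0$,*

$$\tau(4C_1L^{d-1})\ge c\,\frac{nL^2}{\log^2L},\qquad\gamma\le C\,\frac{L^{d-3}}{n},$$

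*where the constants may also depend on $\ell_0$. In particular, $\gamma\le Cn^{-3/2}$ when $d=2$.*

*(ii) For Random Walk Metropolis, uniformly over all $\sigma>0$,*

$$\tau(4C_1L^{d-1})\ge c\,\frac{nL^2}{\log^5L},\qquad\gamma\le C\,\frac{L^{d-3}\log^3L}{n}.$$

*Proof.* Let $\mu\ne\mu'$ be Gibbs distributions. Choose $b$ and $\varepsilon$ with $\|\mu-\mu'\|_{B_b}>2\varepsilon$. They cannot both be within $\varepsilon$ of $\pi$ on $B_b$, so Theorem 7 forces $W>L-b$. For large $L$ this gives

$$\kappa^{3/2}\sum_{j=0}^J\Big(1+\sqrt{\tau(2^j)/n}\Big)\ge cL.\tag{14}$$

If $\kappa$ is bounded, or more generally if $\kappa=O(\log L)$, the constant terms in (14) are negligible. Then

$$\sum_{j=0}^J\sqrt{\tau(2^j)}\ge c\,\kappa^{-3/2}L\sqrt n.\tag{15}$$

Since $\tau$ is nondecreasing and $J\le C\log L$, we obtain $\tau(2^J)\ge c\,nL^2/(\kappa^3\log^2L)$.

For $\nu\le e^u\pi$ we have $\|\nu P^t-\pi\|\le\frac12e^{u/2}(1-\gamma)^t$. Hence

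$$\tau(u)\le Cu/\gamma,\qquad u\ge1.\tag{16}$$

The left side of (15) is thus bounded by a geometric sum, and is at most $C(L^{d-1}/\gamma)^{1/2}$. This gives $\gamma\le C\kappa^3L^{d-3}/n$. We have proved (i), and also (ii) in the range $\ell^2\le C'\log n$, for any fixed $C'$.

By Lemma 6 we can choose $C'$ so that $\alpha\le n^{-3}$ whenever $\ell^2>C'\log n$ and $n$ is large. Take a set $A$ with $\pi(A)=1/2$, and start the chain from $\pi(\cdot\,|\,A)\le2\pi$. It moves within $t$ steps with probability at most $2t\alpha$. Hence $\tau(1)\ge n^3/8$, and (16) gives $\gamma\le Cn^{-3}$. This proves (ii) in the remaining range. □

The logarithm in Theorem 8(i) comes from the number of halvings. If the phases are known to differ at surface order, one application of Proposition 3 is enough.

**Theorem 9.** *Assume (A1), and in the Metropolis case (A2) and $\ell\le\ell_0$. Suppose that there are Gibbs distributions $\mu,\mu'$, a constant $\beta>0$ and events $A_b\in\mathcal F_{B_b}$ such that $\mu(A_b)\to1$ and $\mu'(A_b)\le e^{-\beta b^{d-1}}$ for large $b$. Start two chains from the marginals of $\mu$ and $\mu'$ on $B_L$. Then, for some $c>0$ depending also on $\beta$ and $\ell_0$,*

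$$\inf_z\ \inf_{t\le cnL^2}\|\mu P^t-\mu'P^t\|\longrightarrow1\qquad(L\to\infty).$$

*Proof.* Apply Proposition 3 with $\lambda=\mu'$, $\Lambda=B_L$, $b=\lfloor L/2\rfloor$ and $R=L/(2C_2)$. Put $s=\beta b^{d-1}/8$. Properties (i) and (ii) give

$$\mu'(F>s)\le e^{-s},\qquad\mu(F\le4s)\le\mu(A_b^c)+e^{-4s}.$$

By Lemma 1(i), each of $\pi,\mu,\mu'$ is at most $\exp(C_1L^{d-1})$ times any other on $\mathcal F_{B_L}$. In particular, $\pi(e^G)\le C\exp(C_1L^{d-1})$. For either initial law and even $t$ satisfying (8), Proposition 4 then yields

$$\mathbb P\big(|F(X_t)-F(X_0)|>s\big)\le C\exp\big(2C_1L^{d-1}-\theta s\big).$$

Fix $\theta$ so large that this tends to zero. Condition (8) then holds for large $L$ and $t\le2cnL^2$, if $c$ is small. With probability tending to one, $F(X_t)>3s$ for the chain started from $\mu$, while $F(X_t)\le2s$ for the chain started from $\mu'$. The distance between the two laws is nonincreasing in $t$, which deals with odd times. □

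We close with the limits of these results. The bounds on $\gamma$ are informative only in the plane. For $d\ge3$, the Ising dynamics in a pure phase has been predicted to have a gap of order one, or nearly so, per sweep (see Caputo *et al.*, 2011). We prove no matching upper bound on $\tau$, although the exponent $1+2/d$ is the one predicted by the Lifshitz law, and we do not know whether the logarithms in Theorem 8 can always be removed. Finally, Hypothesis (A1) covers the bounded perturbations of product measures in Breyer and Roberts (2000), but not their Gaussian fields, whose interactions are unbounded.
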